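\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Hab}{\mathcal H_{a,b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\dL}{d_{\log}}

\title{Sharp inversion of resampling-induced spectral distortion under arbitrary data-dependent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling distorts the covariance spectrum of a high-dimensional particle ensemble by a free multiplicative convolution. Song et al.\ inverted this distortion consistently for Gaussian particles whose weights are independent of the particles, with an error budget that stops at a fixed resolution. We remove the independence, the Gaussianity and the resolution floor. First, when the ensemble size $N$ is proportional to the dimension $d$, the convolution law holds simultaneously for all weight vectors if and only if the quadratic forms of a particle concentrate. Independent, identically distributed entries of finite variance suffice. Second, under a Hanson--Wright inequality, an estimator without tuning parameters recovers the population spectrum from the weights and the observed eigenvalues with Wasserstein error of order at most $\min\{1,\log(2+d/k)/\log(2+d/\log N)\}$. This holds simultaneously for all weight vectors, $k$ being the effective sample size. Third, for $k=O(d)$ and $N\ge8k$ this order is minimax, even if the surviving particles are observed. When $k$ is proportional to $d$, recovery under arbitrary selection is therefore possible exactly when $\log N=o(d)$.
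\end{abstract}

\section{Introduction}

A particle filter computes its weights from its particles. The existing spectral theory of resampling assumes that the two are independent. Song et al.\ \cite{song}, building on \cite{songlam}, take $N$ Gaussian particles in dimension $d$, with $d/N\to c$ and exogenous weights. They show that the resampled covariance has limiting spectrum
\[
H\boxtimes\mathcal T_c(\nu),
\]
where $H$ is the population spectrum and $\nu$ is the law of the offspring counts. Their main inversion result \cite[Theorem 4]{song} recovers $H$ consistently. Its error budget is never smaller than a fixed resolution $\theta$, and it involves a condition number that is only known to be positive. They leave non-Gaussian particles open, and they regard exogeneity as indispensable once the weights depend on the full state.

Exogeneity turns out to be unnecessary. The convolution law holds for all weight vectors on one event, so it does not matter how the weights were chosen. The reason is a comparison of two costs. Naming one particle out of $N$ takes $\log N$ units of information, whereas moving a quadratic form of a Gaussian particle by order $d$ has probability $e^{-\Theta(d)}$. The ratio $d/\log N$ thus measures how well the spectrum is protected from selection. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that at effective sample size $k=O(d)$ and for $N\ge 8k$, the optimal inversion error has order
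\begin{equation}\label{eq:budget}
\B(d,N,k):=\min\Bigl\{1,\ \frac{\log(2+d/k)}{\log(2+d/\log N)}\Bigr\}.
\end{equation}
The numerator accounts for weight degeneracy and the denominator for selection.

\subsection{Earlier work and the remaining gap}

\emph{Exogenous weights.} For weights independent of the data, Marchenko--Pastur laws beyond the Gaussian case are classical and rest on concentration of quadratic forms \cite{baizhou,ek09}. That property is not necessary for the law itself. For isotropic vectors, Yaskov \cite{yaskov} showed that it becomes necessary if the law is required for all projections of the data. Theorem~\ref{thm:iff} is a characterization of the same kind, with selections of particles in place of projections and with a general covariance.

\emph{Dependent weights.} Weights that depend on a low-dimensional projection are treated in \cite[Proposition S2]{song} and occur in Hessians of empirical risks \cite{ams}. P\'ech\'e \cite{peche} obtains a generalized Marchenko--Pastur limit in a model whose weights are prescribed functions of the data. For Gaussian data with $N\asymp d$, uniformity over subsets follows from the concentration inequality of \cite{gz} and a union bound, and laws of this type are used in \cite{selective}. We claim no novelty for that case. Here the weights range over the whole simplex, and either the particles concentrate at no prescribed rate or $N$ is nearly exponential in $d$.

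\emph{Spectrum estimation.} Recovery of $H$ from an unselected sample was studied by El Karoui \cite{ek08}. Kong and Valiant \cite{kv} gave finite-sample Wasserstein bounds, and we borrow their passage from moments to $W_1$. Free deconvolution by subordination is developed in \cite{atv,tarrago}. None of these works lets the sample be selected after it is seen, and we know of no earlier rate that accounts for the size of the pool. Exponential ensemble sizes are familiar from weight collapse \cite{snyder,cd}, where they are needed to reach the posterior. Here they mark the point at which selection can hide the spectrum of the sampling law.

\emph{Tools.} We work with the Shannon transform \cite{tv}. Lemma~\ref{lem:path} exchanges rank-one terms for multiples of the covariance one at a time, as does the interpolation of Cheng and Montanari \cite{cm}. It also draws on the barrier method \cite{bss} and on the Hamilton--Jacobi view of free energies \cite{mourrat}. The lower bound uses moment-matching priors \cite{lns,cailow}, the usual second-moment calculation for a spiked covariance \cite{cmw}, rejection sampling at relative-entropy cost \cite{hjmr}, and Marton's sequential coupling \cite{marton}.

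Our contributions are the following.
\begin{enumerate}
\item \textbf{The forward law for all weights.} We give a necessary and sufficient condition in the proportional regime, and a finite-sample bound that vanishes when $\log N=o(d)$.
\item \textbf{Inversion without a floor.} The forward map has an explicit logarithmic inverse modulus, which involves the weights only through their effective sample size. This gives the budget \eqref{eq:budget}.
\item \textbf{Optimality.} Selection can erase a perturbation of the sample that is small in Frobenius norm. This gives the matching lower bound.
\end{enumerate}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite[Theorems 3 and 4]{song} & This paper\\
\midrule
Weights & exogenous, with a limiting law & arbitrary\\
Particles & Gaussian & concentrated quadratic forms\\
Ensemble size & $N\asymp d$ & $\log N=o(d)$ under Hanson--Wright\\
Budget & not explicit, floor $\theta$ & \eqref{eq:budget}, with a matching lower bound\\
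\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:forward} treats the forward law, Section~\ref{sec:inverse} the inversion and Section~\ref{sec:lower} its optimality. All proofs are in the supplement that follows the references.

\section{The forward problem without exogeneity}\label{sec:forward}

\subsection{Notation}

\textbf{Ensemble.} The particles are $x_1,\dots,x_N\in\mathbb R^d$, with $d,N\ge2$. For $w$ in the probability simplex $\Delta_N$, put
\[
S_w=\sum_iw_ix_ix_i^\top,\qquad m_w=\sum_iw_ix_i,\qquad S_w^c=S_w-m_wm_w^\top,\qquad \ESS(w)=\Bigl(\sum_iw_i^2\Bigr)^{-1}.
\]
The vector $w$ may consist of importance weights, or of the frequencies $n_i/\sum_jn_j$ produced by any resampling scheme. In the second case $S_w^c$ is the resampled covariance. The empirical spectral distribution of a symmetric matrix $A$ is $\mu_A$.

\textbf{Forward map.} As in \cite{song}, $\mathcal T_c(\eta)$ is the law whose Stieltjes transform $m$ solves
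\begin{equation}\label{eq:fp}
z=-\frac1{m(z)}+\int\frac{t}{1+ct\,m(z)}\,\eta(dt).
\end{equation}
We use the realized distortion, with no passage to a limit:
\[
\F_w(G):=G\boxtimes\mathcal T_{d/N}(\nu_w),\qquad \nu_w:=\frac1N\sum_i\delta_{Nw_i}.
\]
The candidate class is $\Hab=\mathcal P([a,b])$, with $0<a<b<\infty$.

\textbf{Metrics.} We write $d_{\rm BL}$ for the bounded-Lipschitz metric and $W_1$ for the Wasserstein metric. For compactly supported laws on $[0,\infty)$, let
\[
L_\mu(s):=\int\log(1+s\tau)\,\mu(d\tau),\qquad \dL(\mu,\mu'):=\sup_{0<s\le1}|L_\mu(s)-L_{\mu'}(s)|.
\]
The matrix determinant lemma bounds the effect of centering:
\begin{equation}\label{eq:center}
\dL(\mu_{S_w},\mu_{S_w^c})\le d^{-1}\log\bigl(1+\max_i\|x_i\|^2\bigr).
\end{equation}
The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on whichever of $a,b,c,K,\Lambda$ occur in the statement at hand.

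\subsection{Assumptions on the particles}

\noindent\textbf{(P)} The particles are independent copies of a vector $x$ with $\E xx^\top=\Sigma\ne0$ and $\|\Sigma\|_{\rm op}\le b$. We write $H=\mu_\Sigma$.

\smallskip\noindent\textbf{(Q$_0$) (weak concentration)} As $d\to\infty$,
\[
\varepsilon_d:=\sup_{0\preceq A\preceq I}d^{-1}\,\E|x^\top Ax-\tr\Sigma A|\to0 .
\]

\noindent\textbf{(Q$_K$) (Hanson--Wright)} For all $0\preceq A\preceq I$ and $y\ge0$,
\[
\PP\bigl(|x^\top Ax-\tr\Sigma A|>K(\sqrt{dy}+y)\bigr)\le2e^{-y}.
\]

Suppose $x=\Sigma^{1/2}z$, where $z$ has independent centered entries of unit variance. If the entries are uniformly sub-Gaussian, (Q$_K$) holds \cite{rv}. If they share one fixed law, (Q$_0$) holds with no further moments. Indeed, the off-diagonal part of the quadratic form has $L^2$ norm at most $b\sqrt{2d}$, and the centered diagonal part is $o(d)$ in $L^1$ by truncation. No assumption is made on the weights.

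\subsection{A pathwise comparison}

For a law $G\ne\delta_0$ on $[0,b]$ and $\beta\in[0,\infty)^N$, define
\begin{gather*}
V_G(g)=\sup_{u\ge0}\{L_G(u)-gu\},\qquad \psi_\beta(g)=\frac1d\sum_i\log(1+d\beta_ig),\\
\Phi_G(\beta)=\inf_{0<g\le b}\{V_G(g)+\psi_\beta(g)\},\qquad \Psi(\beta)=\frac1d\log\det\Bigl(I+\sum_i\beta_ix_ix_i^\top\Bigr).
\end{gather*}
The observed transform is $L_{\mu_{S_w}}(s)=\Psi(sw)$. The first lemma identifies its predicted value.

\begin{lemma}[Variational form of the forward map]\label{lem:var}
Let $\mu=\F_w(G)$.

(i) If $u,y>0$ and $uL_G'(u)=y\psi_w'(y)=p$, then $s=uy/p$ satisfies
\[
sL_\mu'(s)=p,\qquad L_\mu(s)=L_G(u)+\psi_w(y)-p .
\]

(ii) $L_\mu(s)=\Phi_G(sw)$ for all $s>0$.
\end{lemma}

Now add the particles one at a time, in any order. For $u\ge0$, put
\begin{gather*}
R_t(u)=\Bigl(I+\sum_{i\le t}\beta_ix_ix_i^\top+u\Sigma\Bigr)^{-1},\\
e_t(u)=\frac{x_t^\top R_{t-1}(u)x_t-\tr\Sigma R_{t-1}(u)}d,\qquad \xi_t=\sup_{u\ge0}|e_t(u)| .
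\end{gather*}

\begin{lemma}[Pathwise comparison]\label{lem:path}
Assume (P).

(i) For every realization and every $\beta$, $\ |\Psi(\beta)-\Phi_H(\beta)|\le\sum_t\beta_t(\xi_t+b/d)$.

(ii) For deterministic $\beta$, $\ \E\Psi(\beta)\le\Phi_H(\beta)+(b/d)\sum_t\beta_t$.

(iii) For every $t$ and every integer $J\ge1$ there are $u^{(0)},\dots,u^{(J-1)}\ge0$, determined by $(\beta_i,x_i)_{i<t}$, such that $\xi_t\le b/J+\max_j|e_t(u^{(j)})|$.
\end{lemma}

\emph{Proof of Lemmas~\ref{lem:var} and~\ref{lem:path}.} Section S-A.

\subsection{The spectral law for all weights}

\begin{theorem}[Characterization]\label{thm:iff}
Assume (P) and $d/N\to c\in(0,\infty)$. The following are equivalent:

(a) condition (Q$_0$);

(b) $\sup_{w\in\Delta_N}\dL(\mu_{S_w},\F_w(H))\to0$ in probability;

(c) $\sup_{w\in\Delta_N}d_{\rm BL}(\mu_{S_w},\F_w(H))\to0$ in probability.

\noindent In (b) and (c) one may replace $S_w$ by $S_w^c$.
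\end{theorem}

\emph{Proof.} Section S-B.

\begin{corollary}[Exogeneity and Gaussianity can be dropped]\label{cor:source}
Theorem 3 and Corollary 1 of \cite{song} remain true when their Gaussian and exogeneity assumptions (G3) and (G4) are replaced by (P) and (Q$_0$). The weights may depend on all the particles in any way, and the counts are drawn from the resampling scheme given the particles and weights.
\end{corollary}

\emph{Proof.} Section S-B.

In particular, the data-error hypothesis of \cite[Theorems 4 and 5]{song} holds in this generality. The universality question of \cite{song}, posed under $4+\delta$ moments, has a positive answer under two.

\begin{theorem}[Finite-sample law]\label{thm:finite}
Assume (P), (Q$_K$) and $\log(Nd)\le d$. With probability at least $1-4(Nd)^{-2}$,
\[
\sup_{w\in\Delta_N}\dL\bigl(\mu_{S_w},\F_w(H)\bigr)\le C\sqrt{\frac{\log(Nd)}d},
\]
and the same bound holds for $S_w^c$.
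\end{theorem}

\emph{Proof.} Section S-C.

\begin{remark}[What the mismatch diagnostic sees]
In the experiments of \cite{song}, the mismatch diagnostic did not respond to weights that depend on a projection of dimension $d/2$, a case outside the theory there. Theorem~\ref{thm:iff} accounts for this: such weights create no mismatch in the limit.
\end{remark}

\section{Inversion without a resolution floor}\label{sec:inverse}

\subsection{An explicit inverse modulus}

The modulus of \cite[Theorem 6]{song} comes from compactness and depends on the distortion law. In the discrepancy $\dL$ there is an explicit one.

\begin{proposition}[Logarithmic stability]\label{prop:stab}
Let $w\in\Delta_N$, $G_1,G_2\in\Hab$ and $D=\dL(\F_w(G_1),\F_w(G_2))$. Then
\[
W_1(G_1,G_2)\le C\,\frac{\log(2+d/\ESS(w))}{\log(2+1/D)},
\]
where the right side is zero if $D=0$.
\end{proposition}

\emph{Proof.} Section S-D.

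\subsection{The estimator and its budget}

We use the unpenalized minimum-distance estimator
\[
\widehat H_w\in\arg\min_{G\in\Hab}\dL\bigl(\mu_{S_w^c},\F_w(G)\bigr).
\]
It needs only $w$ and the observed eigenvalues. For fixed $w$, the laws $\F_w(G)$ lie in a common compact interval and depend weakly continuously on $G$ \cite{bv}. A minimizer therefore exists.

\begin{theorem}[Error budget for arbitrary weights]\label{thm:upper}
Assume (P) and $H\in\Hab$.

(i) Under (Q$_K$), for all $d,N\ge2$, with probability at least $1-4(Nd)^{-2}$,
\[
W_1(\widehat H_w,H)\le C\,\B\bigl(d,N,\ESS(w)\bigr)\qquad\text{for every }w\in\Delta_N .
\]

(ii) Under (Q$_0$) and $d/N\to c\in(0,\infty)$, for every fixed $\eta>0$,
\[
\sup_{w:\ \ESS(w)\ge\eta d}W_1(\widehat H_w,H)\to0\quad\text{in probability.}
\]
\end{theorem}

\emph{Proof.} Section S-D.

In the regime of \cite{song}, both $N$ and the effective sample size are of order $d$. The budget in (i) is then of order $1/\log d$.

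\section{Optimality and the cost of selection}\label{sec:lower}

\subsection{The minimax risk}

Define
\[
\mathcal R(d,N,k):=\inf_{\widehat H}\ \sup\ \E\,W_1(\widehat H,\mu_\Sigma).
\]
The supremum is over all $\Sigma$ with spectrum in $[a,b]$, and all joint laws of particles and weights under which the particles are i.i.d.\ $\mathcal N(0,\Sigma)$ and $\ESS(w)\ge k$. The infimum is over all estimators that observe $w$ and the surviving particles $\{(i,x_i):w_i>0\}$.

\begin{theorem}[The budget is sharp]\label{thm:lower}
Fix $\Lambda\ge1$. There is $d_0=d_0(a,b,\Lambda)$ such that, for all integers $d\ge d_0$, $1\le k\le\Lambda d$ and $N\ge8k$,
\[
\mathcal R(d,N,k)\asymp\B(d,N,k).
\]
In particular, if $k\asymp d$ and $N\ge 8k$, then $\mathcal R(d,N,k)\to0$ if and only if $\log N=o(d)$.
\end{theorem}

\emph{Proof.} Section S-G.

For $k\asymp d$, the risk has order $1/\log d$ up to $N=\exp(d^\alpha)$, for any fixed $\alpha<1$. It has order $1/\log\log d$ at $N=\exp(d/\log d)$, and order one at $N=\exp(\alpha d)$ with $\alpha>0$.

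\subsection{The mechanism}

The lower bound has two steps. The first shows that selection can make two samples identical if they are close in Frobenius norm.

\begin{lemma}[Selection erases a small perturbation]\label{lem:select}
Let $n=4k$ and $m=\lfloor N/n\rfloor\ge2$. Let $(\Gamma_0,Y_0,\Gamma_1,Y_1)$ be jointly distributed so that, given $\Gamma_j$, the $n$ columns of $Y_j$ are i.i.d.\ $\mathcal N(0,\Gamma_j)$. Suppose that
\[
\E\|Y_0-Y_1\|_F\le\tfrac1{400}\sqrt{an\log m}.
\]
On an extension of the probability space there are $d\times N$ ensembles $X_0,X_1$ and weights $w^0,w^1$, each uniform on $k$ indices, with two properties. Given $\Gamma_j$, the columns of $X_j$ are i.i.d.\ $\mathcal N(0,aI+\Gamma_j)$. With probability at least $0.45$, $w^0=w^1$ and the two ensembles agree on the support of this vector.
\end{lemma}

\emph{Proof.} Section S-E.

The second step produces close samples from different spectra.

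\begin{lemma}[Matched moments give close samples]\label{lem:match}
Let $n=4k$ with $1\le k\le\Lambda d$, and put
\[
h=\lfloor d/2\rfloor,\qquad r=\frac1{12\sqrt\Lambda},\qquad \gamma=\frac1{12}\sqrt{\frac k{\Lambda d}} .
\]
Let $\pi_0,\pi_1$ be laws on $[-r,r]$ whose first $M\le\sqrt d$ moments agree. Let
\[
\Gamma_j=O\operatorname{diag}(1+\theta_1,\dots,1+\theta_h,1,\dots,1)\,O^\top,
\]
where $O$ is Haar orthogonal and the $\theta_i$ are i.i.d.\ with law $\pi_j$, independent of $O$. Given $\Gamma_j$, let the $n$ columns of $Y_j$ be i.i.d.\ $\mathcal N(0,\Gamma_j)$. Then the two pairs $(\Gamma_j,Y_j)$ can be coupled so that $\E\|Y_0-Y_1\|_F\le d\gamma^{M/2}$.
\end{lemma}

\emph{Proof.} Section S-F.

\section{Limitations and conclusion}

\begin{enumerate}
\item \textbf{One selection step.} The particles are independent before they are weighted. Dependence inherited from earlier resampling steps is not treated.
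\item \textbf{The target.} As in \cite{song}, $H$ is the spectrum of the law from which the particles were drawn. It is not the posterior spectrum. If the weights collapse, the forward law still holds but the budget is of order one.
\item \textbf{Range of sharpness.} The lower bound assumes $k=O(d)$ and $N\ge8k$. It is a worst case over selection rules, and the rules we construct are randomized and depend on $\Sigma$. A particular likelihood may be easier.
\item \textbf{Rates and computation.} Under (Q$_0$) alone we prove consistency without a rate. We do not analyze the numerical minimization that defines $\widehat H_w$.
\end{enumerate}

Within these limits, the observed spectrum depends on the weights only through their empirical law, however they were computed. The distortion can be inverted with error of order $\B(d,N,k)$, and no estimator has a smaller order of worst-case error.

\part*{Supplementary material: proofs}

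\section*{S-A. Proofs of Lemmas~\ref{lem:var} and~\ref{lem:path} (the comparison)}

\subsection*{Lemma~\ref{lem:var}}

We recall two facts from \cite{bv}. For a law $\eta\ne\delta_0$ on $[0,\infty)$, the map $s\mapsto p=sL_\eta'(s)$ is an increasing bijection from $(0,\infty)$ onto $(0,1-\eta(\{0\}))$, and the $S$-transform is $S_\eta(-p)=s(1-p)/p$. For two such laws, the domain of $S_{G\boxtimes T}$ is the intersection of the two domains, and $S_{G\boxtimes T}=S_GS_T$ there.

\emph{(i)} Let $T=\mathcal T_{d/N}(\nu_w)$. Since $p<1$, we may set $\sigma=y/(1-p)$ and $q=\sigma L_T'(\sigma)$. The Stieltjes transform of $T$ at $-1/\sigma$ is $m=\sigma(1-q)$. Multiplying \eqref{eq:fp} by $m$ gives
\[
q=\sum_i\frac{w_im}{1+dw_im}=m\psi_w'(m),\qquad m=\sigma(1-q).
\]
The right side decreases in $q\in[0,1]$, and $q=p$ is a solution. Hence $q=p$ and $S_T(-p)=y/p$. Since $S_G(-p)=u(1-p)/p$, we get $S_\mu(-p)=s(1-p)/p$ with $s=uy/p$. This means that $sL_\mu'(s)=p$.

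The same holds for every smaller value of $p$, and $u,y,s$ are smooth functions of $p$ that vanish as $p\downarrow0$. The derivative in $p$ of $L_\mu(s)-L_G(u)-\psi_w(y)+p$ is $p\,(\log s-\log u-\log y)'+1=0$. This expression is therefore zero.

\emph{(ii)} Let $m_1\le b$ be the mean of $G$, and let $u(g)$ be the maximizer in $V_G(g)$. Then $V_G$ is continuously differentiable on $(0,\infty)$, with $V_G'=-u(g)$. It vanishes for $g\ge m_1$ and tends to infinity as $g\downarrow0$. So $V_G(g)+\psi_w(sg)$ attains its minimum at some $g\in(0,m_1)$. There $u=u(g)$ satisfies $L_G'(u)=g$ and $u=s\psi_w'(sg)$. Apply (i) with $y=sg$ and $p=ug$, and note that $\psi_w(sg)=\psi_{sw}(g)$. \qed

\subsection*{Lemma~\ref{lem:path}}

Let $F_t(u)=-d^{-1}\log\det R_t(u)$. It is concave, with $F_t'(u)=d^{-1}\tr\Sigma R_t(u)\le\min\{b,1/u\}$. Also $F_0=L_H$ and $F_N(0)=\Psi(\beta)$. The determinant lemma gives
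\begin{equation}\label{eq:step}
F_t(u)-F_{t-1}(u)=\phi_t\bigl(F_{t-1}'(u)+e_t(u)\bigr),\qquad \phi_t(y):=d^{-1}\log(1+d\beta_ty).
\end{equation}
On $[0,\infty)$ the function $\phi_t$ is concave and $\beta_t$-Lipschitz. The matrix $R_{t-1}(u)-R_t(u)$ is positive semidefinite, with rank and norm at most one. Hence
\begin{equation}\label{eq:slope}
0\le F_{t-1}'(u)-F_t'(u)\le b/d .
\end{equation}

\emph{Upper bound.} Fix $g\in(0,b]$. Put $\alpha_t=\phi_t'(g)\in[0,\beta_t]$ and $u_t=\sum_{i>t}\alpha_i$. By \eqref{eq:step}, \eqref{eq:slope} and the concavity of $\phi_t$ and $F_t$,
\begin{align*}
F_t(u_{t-1})-F_{t-1}(u_{t-1})&\le\phi_t(g)+\alpha_t\bigl(F_{t-1}'(u_{t-1})+e_t(u_{t-1})-g\bigr),\\
F_t(u_t)-F_t(u_{t-1})&\le-\alpha_tF_t'(u_{t-1})\le-\alpha_t\bigl(F_{t-1}'(u_{t-1})-b/d\bigr).
\end{align*}
Add the two lines and sum over $t$. Since $u_N=0$ and $L_H(u_0)-gu_0\le V_H(g)$,
\[
\Psi(\beta)\le V_H(g)+\psi_\beta(g)+\sum_t\alpha_t\bigl(e_t(u_{t-1})+b/d\bigr).
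\]
Bounding the last sum by $\sum_t\beta_t(\xi_t+b/d)$ and taking the infimum over $g$ gives one half of (i). If $\beta$ and $g$ are deterministic, so are $\alpha_t$ and $u_t$, and $\E e_t(u_{t-1})=0$. This gives (ii).

\emph{Lower bound.} Now take $g=F_N'(0)\in(0,b]$. By \eqref{eq:slope}, $F_t'(0)\ge g$ for every $t$. So there is $v_t\ge0$ with $F_t'(v_t)=g$, and we may take $v_N=0$. By concavity, $v_t$ maximizes $F_t(u)-gu$ over $u\ge0$. Call the maximum $U_t$, so that $U_0=V_H(g)$ and $U_N=\Psi(\beta)$. By \eqref{eq:step},
\[
U_t\ge F_t(v_{t-1})-gv_{t-1}=U_{t-1}+\phi_t\bigl(g+e_t(v_{t-1})\bigr)\ge U_{t-1}+\phi_t(g)-\beta_t\xi_t .
\]
Summing gives $\Psi(\beta)\ge\Phi_H(\beta)-\sum_t\beta_t\xi_t$, which completes (i).

\emph{(iii)} Choose $u^{(j)}$ so that $F_{t-1}'(u^{(j)})=(1-j/J)F_{t-1}'(0)$, with $u^{(0)}=0$. The functions $d^{-1}x_t^\top R_{t-1}(u)x_t$ and $F_{t-1}'(u)$ are both nonnegative and nonincreasing. The second varies by at most $b/J$ between consecutive points, and is at most $b/J$ beyond the last one. Bounding the first by its values at the neighbouring points, and below by zero beyond the last one, gives the claim. \qed

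\section*{S-B. Proofs of Theorem~\ref{thm:iff} and Corollary~\ref{cor:source} (characterization)}

Centering changes the spectral distribution function by at most $1/d$. Its effect on $\dL$ vanishes by \eqref{eq:center}, because $\E\sum_i\|x_i\|^2\le bdN$. It is thus enough to treat $S_w$.

\subsection*{(a) implies (b)}

We bound $|\Psi(\beta)-\Phi_H(\beta)|$ uniformly over $\beta\ge0$ with $\sum_i\beta_i\le1$. Put
\[
Z=d^{-2}\sum_i\bigl|\|x_i\|^2-\tr\Sigma\bigr|,\qquad\text{so that}\qquad \E Z\le(N/d)\varepsilon_d\to0 .
\]

\emph{Step 1 (discretization).} For $0\le\beta'\le\beta$, the determinant lemma gives
\[
0\le\Psi(\beta)-\Psi(\beta')\le\frac1d\sum_i\log\bigl(1+(\beta_i-\beta_i')\|x_i\|^2\bigr).
\]
The same holds for $\Phi_H$ with $bd$ in place of $\|x_i\|^2$, because $g\le b$ in its definition.

Fix an integer $M\ge2$. Form $\beta'$ by setting the coordinates larger than $M/d$ to zero, and rounding the others down to multiples of $1/(Md)$. At most $d/M$ coordinates exceed $M/d$, and for each of them
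\[
\log(1+\beta_i\|x_i\|^2)\le\log(1+d\beta_i)+\frac{\|x_i\|^2}d\le d\beta_i\frac{\log(1+M)}M+\frac{\|x_i\|^2}d .
\]
The other coordinates contribute at most $(bN/d+Z)/M$ in total. So passing to $\beta'$ changes each of $\Psi$ and $\Phi_H$ by at most $CM^{-1}\log(1+M)+2Z$. There are at most $(M^2+1)^N$ possible vectors $\beta'$.

\emph{Step 2 (union bound).} Fix $\eta\in(0,1)$ and one vector $\beta'$, and form $\xi_t$ from it. Lemma~\ref{lem:path}(iii) with $J=\lceil2b/\eta\rceil$ and Markov's inequality give
\[
\PP(\xi_t>\eta\mid x_1,\dots,x_{t-1})\le p_d:=2J\varepsilon_d/\eta\to0 .
\]
For large $d$, the probability that $\xi_t>\eta$ for more than $\eta N$ indices is therefore at most $2^Np_d^{\eta N}$. Since $(2(M^2+1)p_d^\eta)^N\to0$, with probability tending to one this happens for no $\beta'$.

We always have $\xi_t\le d^{-1}\max\{\|x_t\|^2,\tr\Sigma\}\le b+d^{-1}|\|x_t\|^2-\tr\Sigma|$. On the event just described, every $\beta'$ thus satisfies
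\[
\sum_t\beta_t'\xi_t\le\eta+Mb\eta N/d+MZ .
\]
Apply Lemma~\ref{lem:path}(i). Let $d\to\infty$, then $\eta\to0$, then $M\to\infty$.

\subsection*{(b) implies (c)}

The law $\F_w(H)$ has mean at most $b$. It suffices to show that $\dL(\mu_j,\mu_j')\to0$ implies $d_{\rm BL}(\mu_j,\mu_j')\to0$ whenever the means of $\mu_j'$ are at most $b$. Both sequences are tight, since their transforms at $s=1$ are bounded. Let $(\mu,\mu')$ be a subsequential limit. For $0<s\le1$, the bounded continuous function $\log\frac{1+s\tau}{1+\tau}$ has the same integral under $\mu$ and $\mu'$. Differentiating in $s$ shows that the Stieltjes transforms agree on $(-\infty,-1)$. Hence $\mu=\mu'$.

\subsection*{(c) implies (a)}

Take any sequence of matrices $0\preceq A\preceq I$, and put $q=x^\top Ax/d$. Label each particle $+$ or $-$ according as its value of $q$ lies above or below a median $q_0$. Break ties at random, so that each label has probability $1/2$. The second-moment matrices conditional on the labels have the form $\Sigma_\pm=\Sigma\pm B$ and satisfy $\Sigma_\pm\preceq2\Sigma$. Moreover
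\[
\E|q-\E q|\le2\,\E|q-q_0|=\E[q\mid+]-\E[q\mid-]=\frac2d\tr AB\le2\sqrt{\tr B^2/d}.
\]
It remains to prove that $\tr B^2/d\to0$.

Let $k=\lfloor N/3\rfloor$, and let $\F$ be the forward map of weights that are uniform on $k$ indices. It is free multiplicative convolution with the Marchenko--Pastur law of ratio $d/k$. For $G$ on $[0,2b]$ with moments $m_1,m_2$, the law $\F(G)$ lies in a fixed interval $[0,C]$ and has first two moments $m_1$ and $m_2+(d/k)m_1^2$. So, uniformly in $G$,
\begin{equation}\label{eq:taylor}
L_{\F(G)}(s)=sm_1-\frac{s^2}2\Bigl(m_2+\frac dk\,m_1^2\Bigr)+O(s^3).
\end{equation}

Extend the particles to an infinite i.i.d.\ sequence. The first $k$ particles with a given label are i.i.d.\ from the conditional law, and they lie among the first $N$ with probability tending to one. Let $S_\pm$ be their empirical second-moment matrices. Apply (c) to the bounded Lipschitz function $\log(1+s\min\{\tau,C\})$. Then apply Lemmas~\ref{lem:path}(ii) and~\ref{lem:var}(ii) to the conditional laws, with $2b$ in place of $b$; the case $\Sigma_\pm=0$ is trivial. For each fixed $s>0$ this gives
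\[
L_{\F(H)}(s)\le\E L_{\mu_{S_\pm}}(s)+o(1)\le L_{\F(\mu_{\Sigma_\pm})}(s)+o(1).
\]
Average over the two labels and use \eqref{eq:taylor}. The average of $m_1$ is $m_1(H)$, that of $m_1^2$ is at least $m_1(H)^2$, and that of $m_2$ is $m_2(H)+\tr B^2/d$. Hence $\limsup\tr B^2/d\le Cs$. Let $s\downarrow0$. \qed

\subsection*{Corollary~\ref{cor:source}}

The count law \cite[Theorem 1]{song} concerns only the joint law of the weights and the counts $n$. It therefore still gives $\nu_{n/N}\Rightarrow\nu$ in probability. By weak continuity of $\boxtimes$ \cite{bv} and of $(c,\eta)\mapsto\mathcal T_c(\eta)$, the law $\F_{n/N}(\mu_\Sigma)$ converges in probability to the limit stated in \cite{song}. Apply Theorem~\ref{thm:iff}(c) at $w=n/N$. \qed

\section*{S-C. Proof of Theorem~\ref{thm:finite} (finite-sample law)}

Put $\ell=\log(Nd)$ and $\delta=\sqrt{\ell/d}\le1$. A union bound over all weight vectors is too expensive when $N\gg d$. We instead add the particles in order of decreasing weight, and take a union bound over initial segments.

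\emph{Step 1 (norms).} Apply (Q$_K$) with $A=I$ and $y=3\ell$. Outside an event of probability $2e^{-2\ell}$, we have $\max_i\|x_i\|^2\le Cd$.

\emph{Step 2 (one list).} A list of length $t$ consists of distinct indices $i_1,\dots,i_t$ and coefficients $\beta_1,\dots,\beta_t\in[0,1]$. Adding the particles $x_{i_1},\dots,x_{i_t}$ in this order defines $\xi_1,\dots,\xi_t$. Fix a list, and put
\[
\zeta_j=\ell\Bigl(\frac{\xi_j-b/d}{2K\delta}-1\Bigr).
\]
Since $\ell\le d$, we have $\sqrt{dy}+y\le2d\delta(1+y/\ell)$ for all $y\ge0$. Lemma~\ref{lem:path}(iii) with $J=d$ and (Q$_K$) show that, given the earlier particles of the list, $\zeta_j>y$ has probability at most $2de^{-y}$. The conditional mean of $e^{\zeta_j/2}$ is thus at most $1+2d\le e^{2\ell}$. It follows that
\[
\PP\Bigl(\sum_{j\le t}\zeta_j>16\ell t\Bigr)\le e^{-6\ell t}.
\]

\emph{Step 3 (all lists).} At most $(N(Nd^2+1))^t\le e^{3\ell t}$ lists of length $t$ have all their coefficients in $(Nd^2)^{-1}\mathbb Z$. Sum over these lists and over $t\ge1$. Outside an event of probability $2e^{-3\ell}$, they all satisfy $\sum_{j\le t}\xi_j\le t(b/d+34K\delta)$.

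On the event of Step 1, rounding the coefficients of an arbitrary list to this grid changes each $R_j(u)^{-1}$ by at most $C/d$ in operator norm. The resolvents have norm at most one, so each $R_j(u)$, and then each $\xi_j$, changes by at most $C/d$. Hence, with probability at least $1-4e^{-2\ell}$,
\begin{equation}\label{eq:prefix}
\sum_{j\le t}\xi_j\le C\delta t\qquad\text{for every $t$ and every list of length $t$.}
\end{equation}

\emph{Step 4 (summation by parts).} Given $w$ and $s\le1$, order the particles so that $\beta=sw$ is nonincreasing, and put $\beta_{N+1}=0$. By \eqref{eq:prefix},
\[
\sum_t\beta_t\xi_t=\sum_t(\beta_t-\beta_{t+1})\sum_{j\le t}\xi_j\le C\delta\sum_tt(\beta_t-\beta_{t+1})=C\delta s .
\]
Lemmas~\ref{lem:path}(i) and~\ref{lem:var}(ii) give the bound for $S_w$. By \eqref{eq:center} and Step 1, centering adds at most $d^{-1}\log(1+Cd)\le C\delta$. \qed

\section*{S-D. Proofs of Proposition~\ref{prop:stab} and Theorem~\ref{thm:upper} (inversion)}

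\subsection*{Proposition~\ref{prop:stab}}

Put $\sigma=\min\{1,\ESS(w)/d\}$ and $\mu_j=\F_w(G_j)$.

\emph{Step 1 (removing the distortion).} We claim that
\begin{equation}\label{eq:remove}
|L_{G_1}(u)-L_{G_2}(u)|\le D\qquad\text{for }0<u\le\frac{\sigma\min\{1,a\}}{2b}.
\end{equation}
Fix such a value $u=u_1$, and let $p=u_1L_{G_1}'(u_1)\le bu_1\le\sigma/2$. Both laws lie in $[a,b]$, so there is $u_2\le(b/a)u_1$ with $u_2L_{G_2}'(u_2)=p$. Jensen's inequality gives
\[
y\psi_w'(y)=\sum_i\frac{w_iy}{1+dw_iy}\ge\frac y{1+dy\sum_iw_i^2}\ge\frac y{1+y/\sigma}.
\]
The right side is at least $p$ at $y=2p$. So there is $y\le2p$ with $y\psi_w'(y)=p$.

Put $s_j=u_jy/p$, so that $s_2\le2u_2\le1$. By Lemma~\ref{lem:var}(i),
\[
s_1L_{\mu_1}'(s_1)=p,\qquad L_{\mu_1}(s_1)-L_{G_1}(u_1)=L_{\mu_2}(s_2)-L_{G_2}(u_2).
\]
Every transform $L_\eta(s)$ is a convex function of $\log s$. Hence
\[
L_{\mu_1}(s_2)\ge L_{\mu_1}(s_1)+p\log\frac{s_2}{s_1},\qquad L_{G_2}(u_1)\ge L_{G_2}(u_2)+p\log\frac{u_1}{u_2}.
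\]
Add these inequalities. The logarithms cancel because $s_2/s_1=u_2/u_1$, and we obtain
\[
L_{G_1}(u_1)-L_{G_2}(u_1)\le L_{\mu_1}(s_2)-L_{\mu_2}(s_2)\le D .
\]
Exchanging the two laws proves \eqref{eq:remove}.

\emph{Step 2 (moments).} A polynomial of degree at most $n$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt{10})^n\le7^n$ on the unit disc, by Bernstein's growth inequality. Its coefficients are therefore at most $7^n$ in modulus.

Let $\rho=\sigma\min\{1,a\}/700$, so that $\log(1/\rho)\le C\log(2+d/\ESS(w))$. If $D>\rho^2$, the proposition follows from $W_1\le b$. Otherwise, let $J\ge1$ be any integer with $D\le\rho^{2J}$. Put $\omega_j=\int(\tau/b)^j\,(G_1-G_2)(d\tau)\in[-1,1]$. For $z\in[0,1]$,
\[
L_{G_1}(\rho z/b)-L_{G_2}(\rho z/b)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\omega_j\rho^jz^j .
\]
By \eqref{eq:remove}, the partial sum of degree $2J$ is bounded by $2\rho^{2J}$ on $[0,1]$. The coefficient bound then gives
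\[
|\omega_j|\le2J(49\rho)^J,\qquad 1\le j\le J .
\]

\emph{Step 3 (Wasserstein distance).} Let $f$ be $1$-Lipschitz on $[0,1]$, with $f(0)=0$. By Jackson's theorem, $f$ is uniformly within $C/J$ of a polynomial of degree $J$. That polynomial has coefficients at most $C7^J$ in modulus. Since $343\rho<1/2$,
\[
\Bigl|\int f(\tau/b)\,(G_1-G_2)(d\tau)\Bigr|\le\frac CJ+CJ^2(343\rho)^J\le\frac{C'}J .
\]
Thus $W_1(G_1,G_2)\le C/J$. If $D=0$, let $J\to\infty$. If $D>0$, the largest admissible $J$ is at least $\log(1/D)/(4\log(1/\rho))$. \qed

\subsection*{Theorem~\ref{thm:upper}}

We use the following elementary comparison:
\begin{equation}\label{eq:logs}
\log2\le B\le B'\le B+\log(Cd)\quad\Longrightarrow\quad\log(2+d/B)\asymp\log(2+d/B').
\end{equation}
It is clear if $B'\le2B$. Otherwise $B'\le2\log(Cd)$, and both sides have order $\log(2+d)$.

Since $H\in\Hab$, minimality and the triangle inequality give
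\begin{equation}\label{eq:min}
\dL\bigl(\F_w(\widehat H_w),\F_w(H)\bigr)\le2\,\dL\bigl(\mu_{S_w^c},\F_w(H)\bigr).
\end{equation}
Part (ii) now follows from Theorem~\ref{thm:iff}(b) and Proposition~\ref{prop:stab}.

For (i), suppose first that $\log(Nd)>d$. Then $\log N\ge d/2$, so $\B\ge1/2$ and the bound is trivial. Otherwise, on the event of Theorem~\ref{thm:finite}, the right side of \eqref{eq:min} is at most $C\sqrt{\log(Nd)/d}$ for every $w$. Proposition~\ref{prop:stab} yields
\[
W_1(\widehat H_w,H)\le C\,\frac{\log(2+d/\ESS(w))}{\log(2+d/\log(Nd))}.
\]
Conclude by \eqref{eq:logs} and $W_1\le b$. \qed

\section*{S-E. Proof of Lemma~\ref{lem:select} (selection)}

\emph{Step 1 (from distance to entropy).} Let $\Omega=\{\|Y_0-Y_1\|_F^2\le an\log m/16\}$. By Markov's inequality, $\PP(\Omega)\ge0.99$. Let $\Xi$ be an independent $d\times n$ matrix with i.i.d.\ $\mathcal N(0,a)$ entries. Set $V=Y_1+\Xi$ on $\Omega$ and $V=Y_0+\Xi$ off $\Omega$.

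Given $(\Gamma_0,Y_0,Y_1)$, the matrices $V$ and $Y_0+\Xi$ are Gaussian with the same covariance, and their relative entropy is at most $n\log m/32$. Given $\Gamma_0$ alone, the columns of $Y_0+\Xi$ are i.i.d.\ with the density $p$ of $\mathcal N(0,aI+\Gamma_0)$. Joint convexity of relative entropy gives
\[
\mathrm{KL}\bigl(\mathrm{Law}(V\mid\Gamma_0)\,\|\,p^{\otimes n}\bigr)\le n\log m/32 .
\]
Condition on $\Gamma_0$ until Step 3. Let $q_t$ be the conditional density of the column $V_t$ given the earlier columns. By the chain rule, $\sum_t\E\,\mathrm{KL}(q_t\|p)\le n\log m/32$.

\emph{Step 2 (finding $V$ in a pool).} We generate a copy of $V$ column by column. At step $t$, draw $m$ fresh candidates from $p$. Accept a candidate $z$ with probability $\min\{1,q_t(z)/(mp(z))\}$, independently for each candidate. The overall acceptance probability of one candidate is $\alpha=\int\min\{p,q_t/m\}\le1/m$. The first accepted candidate has sub-probability density
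\[
f_t=\min\{p,q_t/m\}\sum_{j=0}^{m-1}(1-\alpha)^j\le q_t .
\]
If some candidate is accepted, call the step successful and let $V_t$ be the first accepted one. Otherwise draw $V_t$ from the density proportional to $q_t-f_t$. Then $V_t$ has conditional density $q_t$, so $V$ has the right law. The $nm$ candidates are i.i.d.\ from $p$.

Given the past, step $t$ succeeds with probability
\[
1-(1-\alpha)^m\ge(1-e^{-1})\,m\alpha=(1-e^{-1})\Bigl(1-\int(q_t-mp)_+\Bigr).
\]
For $v\ge0$ we have $(v-m)_+\log m\le v\log v-v+1$. Hence $\int(q_t-mp)_+\le\mathrm{KL}(q_t\|p)/\log m$. The expected number of successes is therefore at least $(1-e^{-1})\frac{31}{32}n\ge0.6n$. There are never more than $n$ successes. So there are at least $k=n/4$ with probability at least $(0.6-0.25)/0.75>0.46$.

\emph{Step 3 (the two ensembles).} On the original probability space, draw the candidates from their conditional law given $(\Gamma_0,V)$ in the construction of Step 2. Let $X_0$ consist of the candidates, completed to $N$ columns by independent $\mathcal N(0,aI+\Gamma_0)$ vectors. Let $X_1$ consist of the columns of $Y_1+\Xi$, completed by independent $\mathcal N(0,aI+\Gamma_1)$ vectors. Each $X_j$ has the required law given $\Gamma_j$.

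With probability at least $0.45$, the event $\Omega$ holds and there are at least $k$ successes. In that case there are distinct indices $i_1,\dots,i_k$ and distinct indices $j_1,\dots,j_k$ such that column $i_l$ of $X_0$ equals column $j_l$ of $X_1$ for each $l$. When no such indices exist, put $i_l=j_l=l$.

\emph{Step 4 (aligning the indices).} Choose a permutation $\varrho$ of $\{1,\dots,N\}$ with $\varrho(j_l)=i_l$ for all $l$. Let $\sigma$ be a uniform permutation, independent of everything constructed so far. Then $\sigma\varrho$ is also uniform and independent of everything constructed so far. Relabel the columns of $X_0$ by $\sigma$ and those of $X_1$ by $\sigma\varrho$. This preserves the law of each pair $(\Gamma_j,X_j)$. Take $w^0=w^1$ uniform on $\{\sigma(i_1),\dots,\sigma(i_k)\}$. \qed

\section*{S-F. Proof of Lemma~\ref{lem:match} (moment matching)}

Let $\varphi$ be $1$-Lipschitz on $\mathbb R^{d\times n}$ for the Frobenius norm. We pass from the law of $Y_0$ to that of $Y_1$ by changing the law of one $\theta_i$ at a time, and bound the change in $\E\varphi$.

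Fix $i$. Condition on the other $h-1$ values $\theta_l$ and on the corresponding columns of $O$. The orthogonal complement of these columns has dimension $d'=d-h+1\ge d/2$, and the $i$th column $v$ is uniform on its unit sphere. Let $P_*$ be the conditional law of the data when $\theta_i=0$. It does not depend on $v$, and it is Gaussian with covariance at most $2I$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}_*\varphi\le2$.

Let $f_{\theta,v}$ be the density of the data with respect to $P_*$, given $\theta_i=\theta$ and $v$. It involves only the components in the complement, where the covariance is $I+\theta vv^\top$. Since $r\le1/12$, a Gaussian integral gives
\[
\E_*[f_{\theta,v}f_{\theta',v'}]=\bigl(1-\theta\theta'\langle v,v'\rangle^2\bigr)^{-n/2}.
\]
For independent uniform $v,v'$ we have $\E\langle v,v'\rangle^{2j}=(1/2)_j/(d'/2)_j$, where $(\cdot)_j$ is the rising factorial. Let $f^0$ and $f^1$ be the averages of $f_{\theta,v}$ over $v$ and over $\theta\sim\pi_0$ and $\theta\sim\pi_1$, respectively. The binomial series gives
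\[
\E_*(f^0-f^1)^2=\sum_{j>M}\frac{(n/2)_j\,(1/2)_j}{j!\,(d'/2)_j}\Bigl(\int\theta^j\,d(\pi_0-\pi_1)\Bigr)^2\le4\sum_{j>M}\ \prod_{l=0}^{j-1}\Bigl(r^2\,\frac{n+2l}{d'+2l}\Bigr).
\]
Every factor in the product is at most $r^2\max\{1,n/d'\}\le8\Lambda r^2=1/18$. For $l<M\le\sqrt d$, the factor is also at most
\[
r^2\Bigl(\frac{8k}d+\frac4{\sqrt d}\Bigr)\le12r^2\sqrt{\Lambda k/d}=\gamma .
\]
Hence $\E_*(f^0-f^1)^2\le\frac4{17}\gamma^M\le\gamma^M$. By the Cauchy--Schwarz inequality, the change in the conditional mean of $\varphi$ is
\[
\bigl|\E_*[(f^0-f^1)(\varphi-\E_*\varphi)]\bigr|\le\sqrt2\,\gamma^{M/2}.
\]
Remove the conditioning and sum over the $h\le d/2$ changes. This gives $|\E\varphi(Y_0)-\E\varphi(Y_1)|\le d\gamma^{M/2}$. Kantorovich duality provides the required coupling of $Y_0$ and $Y_1$. Finally, draw each $\Gamma_j$ from its conditional law given $Y_j$. \qed

\section*{S-G. Proof of Theorem~\ref{thm:lower} (optimality)}

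\emph{Upper bound.} Gaussian particles satisfy (Q$_K$) with $K\le Cb$, and $\B$ is nonincreasing in $k$. Apply Theorem~\ref{thm:upper}(i). The exceptional event contributes at most $4b(Nd)^{-2}$ to the risk. This is at most $C\B$, because $\B\gtrsim1/\log(2+d)$.

\emph{Choice of the moment order.} Let $n,m,h,r,\gamma$ be as in Lemmas~\ref{lem:select} and~\ref{lem:match}, and put $\kappa=(b-a)/2$. Let $M\ge2$ be the smallest even integer such that
\begin{equation}\label{eq:M}
\gamma^{M-2}\le\frac a{400^2\kappa}\cdot\frac{\log m}d .
\end{equation}
We have $\gamma^{-2}=144\Lambda d/k\ge2+d/k$ and $\log2\le\log m\le\log N\le\log m+\log(8\Lambda d)$. By \eqref{eq:logs},
\[
M\le4+C\,\frac{\log(2+d/\log m)}{\log(2+d/k)}\le\frac C{\B(d,N,k)} .
\]
In particular, $M\le C\log d\le\sqrt d$ for large $d$.

\emph{The two priors.} For every even $M$ there are two laws on $[-1,1]$ whose first $M$ moments agree, and whose first absolute moments differ by twice the error of best uniform approximation of $|t|$ by polynomials of degree $M$ \cite[Lemma 1]{cailow}. By Bernstein's theorem, that error has order $1/M$. Rescale these laws to $[-r,r]$ and call them $\pi_0,\pi_1$.

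Take the coupling of Lemma~\ref{lem:match}, and set $\Sigma_j=aI+\kappa\Gamma_j$. Both spectra lie in $[a,b]$. The $1$-Lipschitz function $|\tau-a-\kappa|$ has integral $(\kappa/d)\sum_{i\le h}|\theta_i|$ under $\mu_{\Sigma_j}$. The means of these two random integrals differ by an amount $\gtrsim1/M$, and their variances are at most $C/d$. Since $M\le C\log d$, Chebyshev's inequality shows that, for large $d$,
\begin{equation}\label{eq:sep}
W_1(\mu_{\Sigma_0},\mu_{\Sigma_1})\gtrsim1/M\qquad\text{with probability at least }0.95 .
\end{equation}

\emph{Identical observations.} Since $\gamma^2\le k/d$, inequality \eqref{eq:M} gives $\kappa d^2\gamma^M\le ak\log m/400^2$. Lemma~\ref{lem:select} therefore applies to the pairs $(\kappa\Gamma_j,\sqrt\kappa\,Y_j)$. Given $\Sigma_j$, the resulting law of $(X_j,w^j)$ is one of those allowed in the definition of $\mathcal R(d,N,k)$.

Run any estimator on both data sets, with the same internal randomness, and call the outputs $\widehat H_0$ and $\widehat H_1$. With probability at least $0.4$, the two observations coincide and \eqref{eq:sep} holds. On that event $\widehat H_0=\widehat H_1$, so the triangle inequality gives
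\[
\E W_1(\widehat H_0,\mu_{\Sigma_0})+\E W_1(\widehat H_1,\mu_{\Sigma_1})\gtrsim\frac1M\gtrsim\B(d,N,k).
\]
Each term on the left is at most the worst-case risk of the estimator. \qed

\end{document}
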